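# Out of Step: The Threshold for Community Detection by Asynchronous Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Averaging protocol of Becchetti, Clementi, Natale, Pasquale and Trevisan, each node of a graph repeatedly replaces its value by the mean of its neighbors' values, and guesses its community from the sign of the last change. Take the regular stochastic block model with internal degree $a$, external degree $b$ and $d=a+b$. With synchronous rounds, the protocol finds the two communities once the bias $\nu=(a-b)/d$ exceeds about $2/\sqrt d$.

We ask what happens when every node applies the same rule on its own Poisson clock. We prove that the threshold moves to
$$\nu=\frac{\log\log d+O(1)}{\log d}.$$
Above it, almost all nodes are classified correctly after logarithmic time. Below it, the guesses are almost uncorrelated with the communities at almost all times, even if the initial values are the true labels. The degree needed to detect a small bias $\nu$ thus grows from about $4/\nu^2$ to $(1/\nu)^{(1+o(1))/\nu}$.

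## 1 Introduction

Give every node of a graph a random value in $\{-1,1\}$ and a Poisson clock of rate one. When its clock rings, a node reads the values of its neighbors and adopts their mean. It turns red if this lowered its value, and blue otherwise.

If the clocks are replaced by common rounds, this is the Averaging protocol of Becchetti et al. [1]. They show that it recovers the planted bisection of a clustered regular graph in $O(\log n)$ rounds whenever the eigenvalue $\nu$ of the bisection is separated from the smaller eigenvalues. The rule uses no identifiers, counters or parameters. The only coordination it assumes is that all nodes update together. How much of its power comes from that assumption?

A first-moment calculation suggests that none does. With Poisson clocks, the expected values evolve by $e^{t(P-I)}$, where $P$ is the transition matrix, so the bisection is still the slowest nonconstant mode. We show that this prediction is wrong, and we find the true threshold.

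### 1.1 Our contributions

We consider clustered $d$-regular graphs on $2n$ nodes whose eigenvalues other than $1$ and $\nu$ are at most $3/\sqrt d$ in absolute value. This class includes the regular stochastic block model. The synchronous protocol succeeds on all these graphs when $\nu\ge4/\sqrt d$. Throughout, $d$ is a large constant, $n\to\infty$, and
$$\nu_*=\frac{\log\log d}{\log d}.$$

**Weak reconstruction above the threshold.** For every $\eta>0$ there is a constant $K$, independent of $d$, with the following property. If $\nu\ge\nu_*+K/\log d$, the expected overlap between colors and communities is at least $1-\eta$ at every time from $O(\log n)$ to a power of $n$ (Theorem 3.3).

**No reconstruction below the threshold.** If $\nu\le\nu_*-K/\log d$ and the graphs are locally tree-like, the overlap averages at most $\eta$ over every growing, polynomially bounded time horizon (Theorem 4.5). This holds even when the initial values are the community labels.

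**The source of the threshold.** The community signal decays like $e^{-(1-\nu)t}$. It competes with old values that survive at nodes whose clocks happen to stay silent. Such a value can be handed to a neighbor, at the price of a division by $d$. In a period of length $h$, about $dhe^{-h}$ neighbors pick the value up while it is still there and then keep it until the period ends. The factor $h$ counts the possible moments of the handover.

The relay sustains itself up to $h\approx\log d+\log\log d$. Noise therefore decays at rate $(\log d)/h\approx1-\nu_*$. Theorem 4.4 proves this, and so determines the typical convergence rate of asynchronous averaging on these graphs up to $O(1/\log d)$.

### 1.2 Related work and additional remarks

**Averaging for block reconstruction.** The synchronous analysis of [1] was extended to volume-regular graphs in [3]. The closest work to ours is [2], where a random *edge* is activated at each step. A lazy version of that process, which gives a small weight to the other endpoint, achieves weak reconstruction in the regular block model down to the synchronous threshold. Mallmann-Trenn, Musco and Musco [4] treat edge activations through Oja's algorithm, also with a tuned step size. So asynchrony does not make reconstruction impossible. Our question concerns the untuned rule of [1], for which we know of no earlier reconstruction result, positive or negative, under node clocks.

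**Asynchronous averaging.** Our values follow the asynchronous DeGroot dynamics of Elboim, Peres and Peretz [5], who bound its consensus time and the variance of its limit; see also [6]. Their drift identity for the squared norm bounds the noise by roughly $e^{-t/2}$. This is smaller than the signal only for $\nu>1/2$. Our Lemma 3.1 is a version of that identity for an exponent close to one. The process and its dual are also known as the smoothing and potlatch processes [9]. For edge averaging on random regular graphs, see [7, 8].

**Techniques.** Fractional moments are a standard tool for heavy-tailed sums and smoothing transforms [10, 11], and the relay count above is the usual computation of the speed of a branching random walk. The lower bound has two further difficulties: values have signs and can cancel, and after logarithmic time they depend on the whole graph. We deal with both through estimates that hold from an *arbitrary* configuration. One ingredient, Lemma A.5, is an approximation of permanents of the kind studied by Bobkov [12].

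## 2 Preliminaries

**Clustered graphs.** As in [1], a *$(2n,d,b)$-clustered regular graph* is a $d$-regular graph on $V=V_1\cup V_2$, with $|V_1|=|V_2|=n$, in which each node has $b$ neighbors on the other side. Our graphs are simple, and $1\le b<d/2$. Put
$$N=2n,\quad \chi=\mathbf 1_{V_1}-\mathbf 1_{V_2},\quad \nu=1-\tfrac{2b}d,\quad \mu=1-\nu,\quad L=\log d,\quad \alpha=1+\nu_* .$$
Logarithms are natural. Inner products and norms refer to the uniform *probability* measure on $V$, so $\|\chi\|_p=1$.

The transition matrix satisfies $P\chi=\nu\chi$. We write $P=\bar P+R$, where
$$\bar Pf=\langle f,\mathbf 1\rangle\mathbf 1+\nu\langle f,\chi\rangle\chi .$$
The graph is *expanding* if $\|R\|_{2\to2}\le3/\sqrt d$. A sequence of graphs is *locally tree-like* if, for every $k$, all but $o(N)$ balls of radius $k$ induce trees.

We always take $d$ large, fix $d$ and $b$, and then let $n\to\infty$.

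**The protocol.**

> **Asynchronous Averaging**
>
> *Initialization:* The values $x_0(v)\in\{-1,1\}$ are uniform and independent. All colors are $c_0(v)=1$.
>
> *Updating rule:* Nodes have independent rate-one Poisson clocks. When $v$ rings at time $t$:
> 1. (Averaging) It sets $x_t(v)=(Px_{t-})(v)$.
> 2. (Coloring) It sets $c_t(v)=\operatorname{sgn}(x_t(v)-x_{t-}(v))$, where $\operatorname{sgn}0=1$.

The *overlap* is $\operatorname{ov}(t)=|\langle c_t,\chi\rangle|$. Overlap $1-\eta$ means that a fraction $\eta/2$ of the nodes is misclassified.

**Residuals.** The *residual* $r_t=(P-I)x_t$ lists the changes that nodes would make if they rang now. It evolves by its own rule: when $u$ rings, each neighbor of $u$ gains $r(u)/d$, and $r(u)$ becomes $0$. Conditioning on the last ring of $v$ gives
$$\mathbf E\,c_t(v)=e^{-t}c_0(v)+\int_0^te^{-(t-\tau)}\,\mathbf E\operatorname{sgn}r_\tau(v)\,d\tau. \tag{1}$$

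We also use $m_t=\langle x_t,\mathbf 1\rangle$, the vector $z_t=(I-\bar P)x_t$, and the *signal* $s_t=\langle z_t,\chi\rangle=\mu\langle x_t,\chi\rangle$. Since $R\bar P=0$,
$$r_t=Rz_t-z_t,\qquad Px_t=m_t\mathbf 1+\tfrac\nu\mu s_t\chi+Rz_t. \tag{2}$$

## 3 Weak reconstruction above the threshold

In this section the graphs are expanding, and may have short cycles. Full proofs are in Appendix B. We first compare signal and noise in the $\alpha$-norm.

**Lemma 3.1.** *Fix any $x_0\in\mathbb R^V$. Let $Z(t)=\mathbf E\|z_t\|_\alpha^\alpha$, $S(t)=\mathbf E|s_t|^\alpha$ and $\zeta=32N^{-\nu_*}$. For large $n$,*
$$Z'\le-(1-\nu\nu_*-5/L)Z+\nu S,\qquad S'\le-\alpha\mu S+\zeta Z .$$
*Moreover, $m_t$ and $e^{\mu t}s_t$ are martingales, and*
$$\mathbf E|m_t-m_0|^\alpha\le\zeta\int_0^tZ(\tau)\,d\tau,\qquad \mathbf E|e^{\mu t}s_t-s_0|^\alpha\le\zeta\int_0^te^{\alpha\mu\tau}Z(\tau)\,d\tau .$$

The two decay rates differ by exactly $\nu-\nu_*-5/L$. When this is positive the signal takes over, unless it happens to be nearly cancelled. The next lemma rules out such a cancellation. Let $M=N^{\nu_*/20}$, and call a configuration *aligned* if $s\ne0$ and $\|z\|_\alpha\le M^2|s|$.

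**Lemma 3.2.** *Let $\nu\ge\nu_*+6/L$ and $T_0=L\log N$. With probability $1-o(1)$, the configuration is aligned at one of the times $jT_0$ with $0\le j<\lceil100/\nu_*\rceil$.*

**Theorem 3.3 (Weak reconstruction).** *For every $\eta>0$ there are $K$ and $d_0$ such that the following holds. Let $d\ge d_0$ and $\nu\ge\nu_*+K/\log d$. There is $C=C(d)$ such that, on every expanding $(2n,d,b)$-clustered regular graph with $n$ large enough,*
$$\mathbf E\operatorname{ov}(t)\ge1-\eta\qquad\text{for all }t\in[C\log n,\ n^{\nu_*/20}].$$

*Outline of Proof.* After an aligned time, $e^{\mu t}s_t$ is nearly constant and $Rz_t$ has size $O(\nu|s_t|/\sqrt K)$. The residual of $v$ is the change in $(Px)(v)$ since $v$ last rang. By (2), this change is dominated at most nodes by the decay of the signal, whose sign depends only on the community. ∎

## 4 No reconstruction below the threshold

In this section the graphs are expanding and locally tree-like, and $\nu\le\nu_*$. Full proofs are in Appendix C.

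Let $D_t(Q)$ be the fraction of nodes with $|r_t(v)|\ge Q$, and let $\bar D_t(Q)=\mathbf ED_t(Q)$. The next two lemmas hold uniformly over initial vectors $x_0\in\mathbb R^V$, levels $Q>0$, and times in a bounded range. The first describes one handover.

**Lemma 4.1.** *For $h\ge3$,*
$$\bar D_h\Big(\frac Q{4d}\Big)\ge\frac{he^{-h}}{200}\int_0^1\mathbf E\min\{1,dD_t(Q)\}\,dt-o(1).$$

Iterating it shows that even rare large residuals eventually affect almost every node.

**Lemma 4.2.** *Let $\beta=1-\nu_*+11/L$. There is $T_1=T_1(d)$ such that, for fixed $\ell\ge0$ and $T\ge\ell+T_1$ and for large $n$,*
$$D_0(Q)\ge e^{-\ell}\quad\Longrightarrow\quad\bar D_T\big(Qe^{-\beta(T+\ell)}\big)\ge1-d^{-1/4}.$$

Large noise is not enough for failure, because its distribution might differ between the communities. We show that such differences decay almost as fast as the signal.

Given $f\in\mathbb R^V$ and $v\in V$, lift $f$ to the universal cover of the graph, which is the $d$-regular tree, rooted at a copy of $v$. Run the residual rule on the tree from this vector, with independent clocks. Let $\hat r_t(v)$ be the residual of the root.

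**Lemma 4.3.** *Let $1<p\le2$ and $\rho=d^{-(1-1/p)}$. For all $\xi\in\mathbb R$ and $t\ge0$,*
$$\Big|\frac1N\sum_v\chi(v)\,\mathbf E\exp\big(\sqrt{-1}\,\xi\,\hat r_t(v)\big)\Big|\le|\xi|\,\|f\|_p\,e^{-(1-\nu-8\rho)t}.$$

Call $x_0\in\{-1,1\}^V$ *balanced* if $|m_0|\le1/8$. The random initial vector is balanced with probability $1-o(1)$. The vector $\chi$ is balanced too.

**Theorem 4.4 (Rate of convergence).** *Let $x_0$ be balanced, and let $t\to\infty$ with $t\le n^{O(1)}$. With probability $1-o(1)$,*
$$e^{-(1-\nu_*+13/L)t}\le\|x_t-m_t\mathbf 1\|_1\le e^{-(1-\nu_*-8/L)t}.$$

**Theorem 4.5 (No reconstruction).** *For every $\eta>0$ there are $K$ and $d_0$ such that the following holds. Let $d\ge d_0$ and $\nu\le\nu_*-K/\log d$. Take any locally tree-like sequence of expanding $(2n,d,b)$-clustered regular graphs, with any balanced initial vectors. If $H\to\infty$ and $H\le n^{O(1)}$, then*
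$$\limsup_{n\to\infty}\frac1H\int_0^H\mathbf E\operatorname{ov}(t)\,dt\le\eta .$$

*Outline of Proof.* By Lemma 4.2, a heavy tail of residuals slows the later decay of the typical residual. Theorem 4.4 leaves room for an average slowdown of only $O(1/L)$. Hence, at most times, a truncated $p$-norm of the residual is controlled by its typical size. Restart the process at such a time. By Lemmas 4.2 and 4.3, the residuals soon become much larger than the scale on which the two communities can be distinguished. ∎

**Regular stochastic block model.** Place independent uniform $a$-regular graphs on $V_1$ and $V_2$, and a uniform $b$-regular bipartite graph between them. For fixed degree $k\ge3$, the nontrivial adjacency eigenvalues of each piece are at most $2\sqrt{k-1}+o(1)$ in absolute value, with probability $1-o(1)$ [13, 14]. For $k\le2$ they are at most $2$. Thus $d\|R\|_{2\to2}\le2\sqrt a+2\sqrt b+o(1)\le3\sqrt d$. The expected number of cycles of each fixed length is bounded, so the model is also locally tree-like.

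**Corollary 4.6.** *In the regular stochastic block model, the conclusion of Theorem 3.3 holds for $a-b\ge d(\log\log d+K)/\log d$, and that of Theorem 4.5 holds for $0<a-b\le d(\log\log d-K)/\log d$.*

## 5 Beyond Poisson clocks: An outlook

Our results are asymptotic in $d$, and we have not optimized the constants. Theorem 4.5 concerns almost all times; we do not know whether it holds at every fixed late time.

The relay argument depends on the exponential tail of the waiting times. It would be interesting to know how the threshold depends on this tail, and in particular how close to $2/\sqrt d$ it comes when waiting times are bounded.

# Appendix

## A Toolkit

**Theorem A.1 (Kolmogorov–Rogozin [15]).** *Let $Y_i$ be independent real random variables, let $h>0$, and let $q_i=\sup_y\mathbf P(Y_i\in[y,y+h])$. Then every interval of length $h$ contains $\sum_iY_i$ with probability at most $C(\sum_i(1-q_i))^{-1/2}$, where $C$ is an absolute constant.*

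**Theorem A.2 (Mecke formula [16]).** *Let $\omega\subset V\times[0,\infty)$ be the set of rings. For measurable $F\ge0$,*
$$\mathbf E\sum_{(u,t)\in\omega}F(u,t,\omega\setminus\{(u,t)\})=\sum_u\int_0^\infty\mathbf EF(u,t,\omega)\,dt .$$

**Lemma A.3.** *In an expanding graph, $\|R\|_{p\to p}\le3d^{-(1-1/p)}$ for $1\le p\le2$. In particular, $\|R\|_{\alpha\to\alpha}^\alpha\le4/L$ and $\|r_t\|_\alpha\le2\|z_t\|_\alpha$.*

*Proof.* Both $P$ and $\bar P$ are doubly stochastic, so $\|R\|_{1\to1}\le2$. Apply the Riesz–Thorin theorem between $p=1$ and $p=2$. The remaining claims follow from $d^{-\nu_*}=1/L$, $3^\alpha\le4$ and (2). ∎

**Lemma A.4 (Locality).** *Fix $T$ and an initial state, and let $q_k=2(dT)^k/k!$.*

*(i) For each $v$ there is an event of probability at least $1-q_k$, depending only on the clocks in the ball of radius $k$ around $v$, on which the following holds during $[0,T]$. The values of $v$ and its neighbors are determined by the clocks and initial values in that ball. The residual of $v$ is determined by the clocks and initial residuals in that ball.*

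*(ii) For each $v$, let $F_v\in[-1,1]$ be a function of the clock and the residual of $v$ during $[0,T]$. For fixed $\delta>0$, we have $|\frac1N\sum_v(F_v-\mathbf EF_v)|\le\delta$ with probability $1-N^{-\omega(1)}$, uniformly in the initial state and in the functions $F_v$.*

*Proof.* A *chain* is a sequence of rings at decreasing times in $[0,T]$, at successively adjacent nodes, starting at $v$ or at a neighbor of $v$. The expected number of chains of length $k$ is at most $q_k$. If there is none, unfolding the updates backwards never leaves the ball. This proves (i).

For (ii), take $k=\lfloor\frac1{10}\log_dN\rfloor$, and compute each $F_v$ with the clocks outside its ball switched off. No $F_v$ changes, except with probability $Nq_k=N^{-\omega(1)}$. The clock of one node affects the modified average by at most $4d^k/N\le4N^{-9/10}$. McDiarmid's inequality completes the proof. ∎

In a locally tree-like sequence, choose $k(n)\to\infty$ so slowly that all but $o(N)$ balls of radius $k(n)+1$ are trees. Call their centers *typical*. By (i), over a bounded time, the process at a typical node and its neighbors can be coupled with the process on the $d$-regular tree with error probability $o(1)$.

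**Lemma A.5.** *Let $g_1,\dots,g_k$, with $k\le d$, map $\{1,\dots,d\}$ into the complex unit disc. Let $\bar g_j$ be their means, and let $\pi$ be a uniform injection of $\{1,\dots,k\}$ into $\{1,\dots,d\}$. For any constants $c_j$,*
$$\Big|\mathbf E\prod_jg_j(\pi(j))-\prod_j\bar g_j\Big|\le\frac1d\sum_j\Big(\sum_w|g_j(w)-c_j|^2\Big)^{1/2}.$$

*Proof.* By adding functions equal to $1$, we may assume $k=d$. Let $\sigma_j$ be the standard deviation of $g_j$, and set $h_j(w)=\mathbf E[\prod_{i>j}g_i(\pi(i))\mid\pi(j)=w]$. Composing $\pi$ with the transposition of $w$ and $w'$ shows that
$$|h_j(w)-h_j(w')|\le\frac1{d-1}\sum_{i>j}|g_i(w)-g_i(w')|.$$
By Minkowski's inequality, $h_j$ has standard deviation at most $\frac1{d-1}\sum_{i>j}\sigma_i$.

Replace $g_1,g_2,\dots$ by their means one at a time. By Cauchy–Schwarz, the total error is at most $\frac1{d-1}\sum_{j<i}\sigma_j\sigma_i\le\frac1{2d}(\sum_j\sigma_j)^2$. It is also at most $2$. The geometric mean of these bounds is $d^{-1/2}\sum_j\sigma_j$. Finally, $\sigma_j^2\le\frac1d\sum_w|g_j(w)-c_j|^2$. ∎

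## B Proofs for Section 3

In this appendix, $\|\cdot\|$ denotes $\|\cdot\|_\alpha$.

### B.1 Proof of Lemma 3.1

Let $\Psi(y)=|y|^\alpha$. Since $|\Psi'(y+h)-\Psi'(y)|\le2\alpha|h|^{\alpha-1}$, we have
$$\Psi(y+h)\le\Psi(y)+\Psi'(y)h+2|h|^\alpha. \tag{3}$$

When $u$ rings, $z$ becomes $z^u-r(u)\bar P\mathbf 1_u$, where $z^u=z+r(u)\mathbf 1_u$. By (2), $z^u$ is $z$ with its $u$-th entry replaced by $(Rz)(u)$. The entries of $\bar P\mathbf 1_u$ lie in $[0,2/N]$. By (3), the new value of $\|z\|^\alpha$ is therefore at most
$$\|z^u\|^\alpha-r(u)\langle\Psi'(z^u),\bar P\mathbf 1_u\rangle+8N^{-\alpha}|r(u)|^\alpha .$$
Since $\Psi'$ is increasing, replacing $\Psi'(z^u)$ by $\Psi'(z)$ can only increase this expression.

Sum over $u$, using $\bar Pr=-\nu s\chi$ and $\|r\|^\alpha\le4\|z\|^\alpha$. The drift of $\|z\|^\alpha$ is at most
$$\|Rz\|^\alpha-\|z\|^\alpha+\nu s\langle\Psi'(z),\chi\rangle+\zeta\|z\|^\alpha .$$
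By Young's inequality, the third term is at most $\nu|s|^\alpha+\nu\nu_*\|z\|^\alpha$. Lemma A.3 and $\zeta\le1/L$ now give the inequality for $Z$.

A ring at $u$ adds $r(u)/N$ to $m$ and $\mu\chi(u)r(u)/N$ to $s$. Since $\langle r,\mathbf 1\rangle=0$ and $\langle r,\chi\rangle=-s$, the drifts of $m$ and $s$ are $0$ and $-\mu s$. In both cases, the remainders in (3) sum to at most $2N^{1-\alpha}\|r\|^\alpha\le\zeta\|z\|^\alpha$. Applying (3) to $s_t$, to $m_t-m_0$ and to $e^{\mu t}s_t-s_0$ gives the other claims. ∎

### B.2 Proof of Lemma 3.2

Put $\tilde z_t=e^{\mu t}z_t$ and $\tilde s_t=e^{\mu t}s_t$, with $\alpha$-th moments $\tilde Z$ and $\tilde S$. Let $\kappa=\nu-\nu_*-5/L\ge1/L$. Lemma 3.1 becomes
$$\tilde Z'\le-\kappa\tilde Z+\nu\tilde S,\qquad\tilde S'\le\zeta\tilde Z .$$
So $W=\tilde S+\zeta L\tilde Z$ satisfies $W'\le\zeta LW$. As $\zeta=32M^{-20}$, we get $\tilde S(t)\le2W(0)$ for $t\le M$. Hence, from any initial vector and for $t\le M$,
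$$\mathbf E\|\tilde z_t\|^\alpha\le\frac{2\nu}\kappa|s_0|^\alpha+\big(e^{-t/L}+2\zeta L^2\big)\|z_0\|^\alpha . \tag{4}$$
The right side is at most $3L\|z_0\|^\alpha$, so the last bound of Lemma 3.1 gives
$$\mathbf E|\tilde s_t-s_0|^\alpha\le M^{-18}\|z_0\|^\alpha . \tag{5}$$

For $t\ge T_0$, the coefficient of $\|z_0\|^\alpha$ in (4) is at most $M^{-19}$. From a configuration that is not aligned, (4) therefore gives $\mathbf E\|\tilde z_{T_0}\|^\alpha\le M^{-1}\|z_0\|^\alpha$. Let $k=\lceil100/\nu_*\rceil$, and let $\mathcal B$ be the event that none of the times $0,T_0,\dots,(k-1)T_0$ is aligned. By the Markov property,
$$\mathbf E\big[|\tilde s_{kT_0}|^\alpha;\mathcal B\big]\le\mathbf E\big[\|\tilde z_{kT_0}\|^\alpha;\mathcal B\big]\le4M^{-k}\le4N^{-5}. \tag{6}$$

We next show that $\tilde s_{kT_0}$ is rarely this small. By linearity, $\tilde s_{kT_0}=\sum_ug(u)x_0(u)$, where $g$ depends only on the clocks. Split $V$ into $\lfloor M\rfloor$ sets, each of size at least $N/(2M)$.

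For each such set $U$, apply (5) to the initial vector $\chi\mathbf 1_U$. Its signal is $\mu|U|/N\ge1/(dM)$, and $\|z_0\|\le2$. By Markov's inequality and a union bound, with probability $1-o(1)$ every $U$ satisfies $\sum_{u\in U}g(u)\chi(u)\ge\mu|U|/(2N)$. Every $U$ then contains a node with $|g(u)|\ge1/(dN)$.

The initial values are independent of $g$. Theorem A.1 thus gives $|\tilde s_{kT_0}|>1/(2dN)$ with probability $1-o(1)$. Together with (6), this implies $\mathbf P(\mathcal B)=o(1)$. ∎

### B.3 Proof of Theorem 3.3

Let $\delta=\eta/10$, where we may assume $\eta<1$, and let $K\ge13$. Restart the process at the first aligned time of Lemma 3.2. We will prove a strict inequality for residuals, so by linearity we may assume $s_0=1$. Then $\|z_0\|^\alpha\le M^4$.

For $T_0\le t\le M$, inequality (4) and Lemma A.3 give $\mathbf E\|R\tilde z_t\|^\alpha\le8\nu/(K-5)+o(1)$. Also $\nu^{1/\alpha}\le\nu\,\nu_*^{-\nu_*}\le\frac32\nu$. Hence
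$$\mathbf E\|R\tilde z_t\|_1\le7\nu/\sqrt K. \tag{7}$$

Let $h=\log(1/\delta)$ and $T_0+h\le t\le M$. Let $v$ be a uniform node, and let $\tau$ be its last ring before $t$. With probability at least $1-2\delta$ we have $\delta\le t-\tau\le h$, and we work on this event. Since $x_t(v)=(Px_{\tau-})(v)$, equation (2) gives
$$r_t(v)=(m_t-m_{\tau-})+\tfrac\nu\mu(s_t-s_{\tau-})\chi(v)+(Rz_t)(v)-(Rz_{\tau-})(v).$$
Multiply by $e^{\mu t}\chi(v)$ and consider the terms in turn.

- The first tends to $0$ in probability, by Lemma 3.1, (4) and Doob's inequality on $[t-h,t]$.
- By (5) and Doob's inequality, $\sup_{t'\le t}|\tilde s_{t'}-1|\to0$ in probability. The second term is thus $\frac\nu\mu(1-e^{\mu(t-\tau)})+o(1)\le-\nu\delta+o(1)$.
- The last two have total expected absolute value at most $7(1+h)\nu/\sqrt K$. This follows from (7), because $t-\tau$ has density $e^{-y}\le e^{-\mu y}$, and conditioning on $\tau$ does not affect earlier rings.

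By Markov's inequality,
$$\mathbf P\big(\chi(v)r_t(v)\ge0\big)\le2\delta+\frac{14(1+h)}{\delta\sqrt K}+o(1)\le3\delta,$$
provided $K$ is large in terms of $\delta$. By (1), $-\mathbf E\langle c_t,\chi\rangle\ge1-8\delta$ for $T_0+2h\le t\le M$. With probability $1-o(1)$ the restart occurs by time $\lceil100/\nu_*\rceil T_0$, and the theorem follows. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

*A handover on the tree.* Run the dynamics on the $d$-regular tree from $y_0=\mathbf 1_u$. Let $w$ be a neighbor of $u$, and let $h'\ge2$. The function $g(v)=(d-1)^{-\operatorname{dist}(u,v)}$ satisfies $Pg\le g$. So $0\le y_t\le g$ for all $t$, whatever the clocks do.

Suppose that the last ring of $w$ in $[0,h']$ occurs at a time $t'\le h'-1$, that $u$ is silent until $t'$, and that $u$ rings in $(t',h']$. This event has probability at least
$$\int_0^{h'-1}e^{-(h'-t')}e^{-t'}(1-e^{-1})\,dt'\ge\tfrac14h'e^{-h'}.$$
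On it, $y_{h'}(w)\ge1/d$ and $y_{h'}(u)\le1/(d-1)$. The other neighbors of $w$ have values at most $(d-1)^{-2}$. Therefore
$$\mathbf P\Big(|((P-I)y_{h'})(w)|\ge\tfrac1{2d}\Big)\ge\tfrac14h'e^{-h'}. \tag{8}$$

*Excluding cancellation.* Fix a typical node $w$, and let $\mathcal G$ be the set of clock configurations for which $|r_h(w)|\ge Q/(4d)$. At time $t$, *designate* the first neighbor $u$ of $w$, in a fixed order, with $|r_{t-}(u)|\ge Q$, if there is one. Let
$$\theta_w=\int_0^1\mathbf P(\text{some neighbor is designated at time }t)\,dt .$$
This is the expected number of rings of designated nodes in $[0,1]$. Let $\tau$ be the time of the first such ring, and $u$ its node. The expected number of further ones is at most $1$, so $\mathbf P(\tau\le1)\ge\theta_w/2$.

Let $\omega^-$ be $\omega$ with that ring deleted. For $t\ge\tau$, linearity gives
$$x_t(\omega)-x_t(\omega^-)=r_{\tau-}(u)\,y_{t-\tau},$$
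where $y$ starts from $\mathbf 1_u$ and uses the clocks after $\tau$. If $y$ satisfies the event in (8) with $h'=h-\tau$, then at least one of $\omega$ and $\omega^-$ lies in $\mathcal G$. Since $h'e^{-h'}\ge he^{-h}$, the strong Markov property gives
$$\mathbf P(\mathcal G)+\mathbf P(\tau\le1,\ \omega^-\in\mathcal G)\ge\tfrac18\theta_whe^{-h}-o(1).$$
At most one node is designated at any time, and designation depends only on earlier rings. By Theorem A.2, the second term on the left is therefore at most $\mathbf P(\mathcal G)$. Thus $\mathbf P(\mathcal G)\ge\frac1{16}\theta_whe^{-h}-o(1)$.

*Expansion.* We use Tanner's standard argument. If $U\subseteq V$ has density $x$, then $\|P\mathbf 1_U\|_2^2\le2x^2+9x/d$. By Cauchy–Schwarz, the support of $P\mathbf 1_U$ has density at least $dx/(2dx+9)\ge\min\{1,dx\}/11$. The average of $\theta_w$ over all nodes is therefore at least $\frac1{11}\int_0^1\mathbf E\min\{1,dD_t(Q)\}\,dt$. Averaging over $w$ completes the proof. ∎

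### C.2 Proof of Lemma 4.2

We first show how to pass from a constant fraction of the nodes to almost all of them. Let $\Delta=d^{-1/3}$ and $\varepsilon_0=10^{-4}$.

**Lemma C.1.** *If $\frac1\Delta\int_0^\Delta\bar D_t(Q)\,dt\ge\varepsilon_0$, then $\bar D_\Delta(Q/(4d))\ge1-O(d^{-1/3})-o(1)$, with an absolute implied constant.*

*Proof.* Let $g(w)=\frac1\Delta\int_0^\Delta\mathbf P(|r_t(w)|\ge Q)\,dt$. We have $\bar Pg\ge(1-\nu)\varepsilon_0$ and $\|Rg\|_2\le3/\sqrt d$. So $(Pg)(v)\ge\varepsilon_0/2$ for all but a fraction $O(1/d)$ of the nodes.

Fix a typical node $v$ with this property. Condition on $v$ being silent in $[0,\Delta]$, which has probability at least $1-\Delta$. Then
$$r_\Delta(v)=r_0(v)+\frac1d\sum_{w\sim v}Y_w,\qquad Y_w=x_\Delta(w)-x_0(w).$$
On the tree the $Y_w$ are independent, since the silent node $v$ separates the branches. We may pass to the tree at a cost of $o(1)$.

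We have $\mathbf P(Y_w=0)\ge1/2$. Considering the event that $w$ rings exactly once gives
$$\mathbf P(|Y_w|\ge Q)\ge e^{-2\Delta}\int_0^\Delta\big(\mathbf P(|r_t(w)|\ge Q)-2\Delta\big)^+dt\ge\tfrac\Delta2\big(g(w)-2\Delta\big),$$
where the probability inside the integral is unconditioned.

An interval of length $Q/2$ misses either $0$ or the set $\{|y|\ge Q\}$. So in Theorem A.1, with $h=Q/2$, we have $\sum_w(1-q_w)\ge\varepsilon_0d^{2/3}/8$. It follows that $|r_\Delta(v)|<Q/(4d)$ has probability $O(d^{-1/3})$. ∎

Now define $I(t,Q)=\int_t^{t+1}\min\{1,d\bar D_{t'}(Q)\}\,dt'$. Lemma 4.1, the Markov property and Lemma A.4(ii) give, for $h\ge3$,
$$\bar D_{t+h}\Big(\frac Q{4d}\Big)\ge\frac{he^{-h}}{200}I(t,Q)-o(1). \tag{9}$$
Using this for all durations in $[h,h+1]$, we obtain
$$I\Big(t+h,\frac Q{4d}\Big)\ge\min\Big\{1,\frac{dhe^{-h}}{600}I(t,Q)\Big\}-o(1). \tag{10}$$

A node and its neighbors are all silent during $[0,1/d]$ with probability at least $e^{-2}$. The hypothesis $D_0(Q)\ge e^{-\ell}$ thus gives $I(0,Q)\ge e^{-\ell'}$, where $\ell'=\ell+L+2$. Set
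$$h_*=L+\log L-8,\qquad T'=T-3-\Delta,\qquad k=\Big\lceil\frac{T'+\ell'}{h_*}\Big\rceil,\qquad h=\frac{T'}k .$$
Then $k(h_*-h)\ge\ell'$. If $T_1$ is large, then $kh_*\le2T'$, so $L/2\le h\le h_*$. Consequently
$$\frac{dhe^{-h}}{600}\ge\frac{e^8}{1200}\,e^{h_*-h}\ge e^{h_*-h}\ge1 .$$
After $k$ applications of (10), we have $I(T',Q(4d)^{-k})\ge1-o(1)$.

By (9) with durations in $[3,4]$, it follows that $\bar D_t(Q(4d)^{-k-1})\ge3\varepsilon_0$ for $t\in[T-\Delta,T]$. By Lemma A.4(ii), the average of $D_t(Q(4d)^{-k-1})$ over this interval exceeds $2\varepsilon_0$ with probability $1-o(1)$. So, with probability $1-o(1)$, the configuration at time $T-\Delta$ satisfies the hypothesis of Lemma C.1 at this level. Hence $\bar D_T(Q(4d)^{-k-2})\ge1-d^{-1/4}$ for large $n$.

Finally, $\log(4d)/h_*\le1-\nu_*+10/L$ for large $d$. So $(k+2)\log(4d)\le\beta(T+\ell)$ if $T_1$ is large. ∎

### C.3 Proof of Lemma 4.3

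Let $o$ be the root of the tree, and let $|i|$ be the depth of a tree node $i$. Given the clocks,
$$\hat r_t(v)=\sum_i\Gamma_if(\pi(i)),$$
where $\pi$ is a covering map with $\pi(o)=v$. The weights $\Gamma_i\ge0$ depend only on the clocks, and almost surely finitely many are nonzero. Their expectations form the row $o$ of $e^{t(P_{\rm tree}-I)}$.

The law of the clocks is invariant under tree automorphisms. We may therefore choose $\pi$ at random: the children of each node are mapped to the available neighbors by independent uniform bijections. We fix the weights and first average over $\pi$ only.

Write $\mathsf e(y)=\exp(\sqrt{-1}\,\xi y)$. For $i\ne o$ and a directed edge $(u',u)$, let $\phi_i(u',u)$ be the expectation of $\mathsf e(\sum_j\Gamma_jf(\pi(j)))$, with $j$ ranging over the subtree of $i$, when $i$ is mapped to $u$ and its parent to $u'$. Put
$$\psi_i(u)=\frac1d\sum_{u'\sim u}\phi_i(u',u),\qquad\psi_o(v)=\mathbf E_\pi\,\mathsf e(\hat r_t(v)).$$
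For every $i$, including the root,
$$\psi_i(u)=\mathsf e(\Gamma_if(u))\ \mathbf E\prod_j\phi_j(u,\pi(j)). \tag{11}$$
Here and below, $j$ ranges over the children of $i$. In (11), $\pi$ is a uniform injection of these children into the neighbors of $u$.

Let $A_i=\min_c\|\psi_i-c\|_p$, attained at $c_i$. Let $B_i$ be the $p$-norm of $\phi_i(u',u)-\psi_i(u)$ over a uniform directed edge, with $B_o=0$. Thus $\|\phi_j-c_j\|_p\le A_j+B_j$.

*Bounding $B_i$.* Changing the parent's image from $u'$ to $u''$ reroutes one uniformly chosen child from $u''$ to $u'$. So
$$|\phi_i(u',u)-\phi_i(u'',u)|\le\frac1{d-1}\sum_j|\phi_j(u,u')-\phi_j(u,u'')|.$$
Averaging over $u''$ and taking norms gives $B_i\le\frac2{d-1}\sum_j(A_j+B_j)$.

*Bounding $A_i$.* Let $\bar\phi_j(u)=\frac1d\sum_{w\sim u}\phi_j(u,w)$. By Lemma A.5 and $p\le2$, replacing the expectation in (11) by $\prod_j\bar\phi_j(u)$ causes an error of at most
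$$\frac1d\sum_j\Big(\sum_{w\sim u}|\phi_j(u,w)-c_j|^p\Big)^{1/p}.$$
The $p$-norm of this error is at most $\rho\sum_j(A_j+B_j)$.

Next, $\|\bar\phi_j-P\psi_j\|_p\le B_j$. By $P=\bar P+R$ and Lemma A.3, the function $P\psi_j$ is within $(\nu+3\rho)A_j$ of a constant. Also $\|\mathsf e(\Gamma_if)-1\|_p\le|\xi|\Gamma_i\|f\|_p$.

For functions with values in the unit disc, a nearest constant can be taken in the disc. Distance to the constants is therefore subadditive under products. Combining these facts,
$$A_i\le|\xi|\Gamma_i\|f\|_p+\sum_j\big((\nu+4\rho)A_j+2B_j\big).$$

*Solving the recursion.* Let $W_i=A_i+B_i/\rho$ and $\theta=\nu+7\rho$. Since $\rho^2\ge1/d$, the two bounds give
$$W_i\le|\xi|\Gamma_i\|f\|_p+\theta\sum_jW_j .$$
Also $W_i=0$ if all weights in the subtree of $i$ vanish. Therefore
$$|\langle\psi_o,\chi\rangle|\le A_o\le|\xi|\,\|f\|_p\sum_i\Gamma_i\theta^{|i|}.$$

The function $g(i)=\theta^{|i|}$ satisfies $P_{\rm tree}\,g\le(\theta+\frac1{d\theta})g\le(\nu+8\rho)g$. Averaging over the clocks, we get $\mathbf E\sum_i\Gamma_i\theta^{|i|}\le e^{-(1-\nu-8\rho)t}$. ∎

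### C.4 Proof of Theorem 4.4

*Upper bound.* For $\nu\le\nu_*$ we have $\nu\nu_*\le1/L$ and $\alpha\mu\ge1-1/L$. By Lemma 3.1, $W=Z+LS$ then satisfies $W'\le-(1-7/L)W$, with $W(0)\le8L$. Since $1/\alpha\ge1-\nu_*$,
$$\mathbf E\|z_t\|_\alpha\le8L\,e^{-(1-\nu_*-7/L)t}.$$
Now $x_t-m_t\mathbf 1=z_t+\frac\nu\mu s_t\chi$ has $1$-norm at most $2\|z_t\|_\alpha$. Markov's inequality gives the claim.

*Lower bound.* Define the quantiles
$$Q_t(\ell)=\max\{Q\ge0:D_t(Q)\ge e^{-\ell}\},\qquad\sigma_t=Q_t(1).$$
Apply Lemmas 4.2 and A.4(ii) conditionally on $x_t$. For fixed $\ell$ and bounded $T\ge\ell+T_1$,
$$\sigma_{t+T}\ge Q_t(\ell)\,e^{-\beta(T+\ell)}\quad\text{with probability }1-N^{-\omega(1)}. \tag{12}$$
In particular, if $T\ge\max\{L,T_1+1\}$, then with the same probability
$$\sigma_{t+T}\ge\sigma_t\,e^{-(\beta+1/L)T}. \tag{13}$$

For balanced $x_0$ we have $\|Px_0\|_2\le1/4$, so $\sigma_0\ge1/2$. Cut $[0,t]$ into intervals with lengths in $[T,2T)$, and apply (13) to each. With probability $1-o(1)$, this gives $\sigma_t\ge\frac12e^{-(1-\nu_*+12/L)t}$. To finish, note that
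$$\sigma_t\le e\|r_t\|_1\le2e\|x_t-m_t\mathbf 1\|_1. \tag{14}$$
∎

### C.5 Proof of Theorem 4.5

We choose the constants in the following order. First set
$$\delta=\eta/10,\qquad\Lambda=41/\delta,\qquad K=12+4\Lambda+8e^{\Lambda+12}.$$
Then take $d$ large, and $T$ large in terms of $d$ and $\delta$. Next choose $k$ such that $q_k\le\delta$ in Lemma A.4. Finally choose an integer $\ell_0$ with $2d^{k+1}e^{-\ell_0}\le\delta$.

Call a configuration *tame* if its quantiles satisfy $\sigma>0$ and
$$Q(\ell)\le\sigma\,e^{2\Lambda T/L}\,e^{(\beta+\Lambda/L)\ell}\qquad\text{for }\ell=1,\dots,\ell_0. \tag{15}$$

*Step 1: most configurations are tame.* Fix $t_0\in[T,2T)$. Let $t_j=t_0+jT$, $J=\lceil H/T\rceil$, and
$$E_j=\log\sigma_{t_j}+(\beta+1/L)t_j .$$
By (13), (14) and Theorem 4.4, with probability $1-o(1)$ the sequence $E_0,\dots,E_{2J}$ is nondecreasing, $E_0\ge-\log2$, and $E_{2J}-E_0\le41JT/L$. By a union bound, we may also assume the polynomially many instances of (12) used below.

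Call $j<J$ *bad* if $E_{j+i}-E_j>i\Lambda T/L$ for some $1\le i\le J$. Scanning from left to right, we can cover the bad indices by disjoint intervals $[j,j+i)$ with this property. Their total length is at most $41J/\Lambda=\delta J$.

Suppose that $j$ is not bad. For $1\le\ell\le\ell_0$, take $i=\lceil\ell/T\rceil+1$, so that $\ell+T\le iT\le\ell+2T$. By (12),
$$Q_{t_j}(\ell)\le\sigma_{t_{j+i}}\,e^{\beta(iT+\ell)}\le\sigma_{t_j}\,e^{i\Lambda T/L+\beta\ell},$$
which implies (15). So the expected fraction of indices $j<J$ for which $x_{t_j}$ is not tame is at most $\delta+o(1)$.

*Step 2: from a tame configuration, the overlap at time $T$ is small.* Start from any tame configuration and any colors, and rescale so that $\sigma=1$. Let $f$ be $r_0$ with the entries of absolute value greater than $Q(\ell_0)$ set to zero. Fewer than $e^{-\ell_0}N$ entries are changed.

Define $p\in(1,2]$ by $1/p=\beta+(\Lambda+1)/L$. Then $\rho=d^{-(1-1/p)}=e^{\Lambda+12}/L$. Splitting $f$ at consecutive quantiles and using (15),
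$$\|f\|_p\le\sum_{\ell=1}^{\ell_0}Q(\ell)e^{-(\ell-1)/p}\le eL\,e^{2\Lambda T/L}.$$

Fix $t\in[T/2,T]$, and put $\vartheta=e^{-\beta(t+1)}$ and $B=\|f\|_p\,e^{-(1-\nu-8\rho)t}$. By the choice of $K$, and since $T$ is large,
$$\frac B\vartheta\le e^2L\exp\Big(t\Big[\nu-\nu_*+\frac{11+4\Lambda+8e^{\Lambda+12}}L\Big]\Big)\le e^2Le^{-t/L}\le\delta^2 .$$

We approximate the sign function by
$$F(y)=\frac2\pi\arctan\frac y{\delta\vartheta}=\frac2\pi\int_0^\infty\frac{\sin\xi y}\xi\,e^{-\delta\vartheta\xi}\,d\xi,$$
and combine three estimates.

- By Lemma 4.3, $|\langle\chi,\mathbf EF(\hat r_t)\rangle|\le B/(\delta\vartheta)\le\delta$.
- For all but a fraction $\delta+o(1)$ of the nodes $v$, the ball of radius $k+1$ is a tree on which $f=r_0$. For these nodes, Lemma A.4(i) couples $r_t(v)$ with $\hat r_t(v)$ with error probability at most $\delta$. Replacing $\hat r_t$ by $r_t$ thus costs at most $4\delta+o(1)$.
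- We have $|F-\operatorname{sgn}|\le1$ everywhere, and $|F(y)-\operatorname{sgn}y|\le\delta$ for $|y|\ge\vartheta$. Lemma 4.2 gives $\bar D_t(\vartheta)\ge1-d^{-1/4}$. Replacing $F$ by $\operatorname{sgn}$ thus costs at most $\delta+d^{-1/4}$.

Hence $|\langle\chi,\mathbf E\operatorname{sgn}r_t\rangle|\le7\delta$ for $t\in[T/2,T]$ and large $n$. By (1), $|\mathbf E\langle c_T,\chi\rangle|\le7\delta+e^{-T/2}\le8\delta$. By Lemma A.4(ii), $\mathbf E\operatorname{ov}(T)\le8\delta+o(1)$, uniformly over tame configurations and initial colors.

*Step 3: averaging over time.* Tameness depends only on the current configuration, so the Markov property lets us apply Step 2 at each time $t_j$. With Step 1, this gives
$$\frac1J\sum_{j<J}\mathbf E\operatorname{ov}(t_{j+1})\le9\delta+o(1).$$
Integrate over $t_0\in[T,2T)$. The times $t_{j+1}$ cover $[2T,H]$, and $JT/H\to1$ because $T$ is fixed and $H\to\infty$. Therefore
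$$\limsup_{n\to\infty}\frac1H\int_0^H\mathbf E\operatorname{ov}(t)\,dt\le9\delta\le\eta.\qquad∎$$
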